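# With several trading dates, the Wasserstein robust price of a single call is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartl, Drapeau and Tangpi reduced the Wasserstein robust price of a European option in a one period market to a finite dimensional minimization, which is explicit for a call. We show that this reduction breaks down when the number $T$ of trading dates is part of the input. We consider one asset, one call, the ordinary quadratic transport cost on paths, and a martingale baseline given as an explicit list of paths. For the linear penalization and for Wasserstein balls, computing the robust price is PSPACE-complete, even for bounded baseline prices and inverse polynomial accuracy. For the linear penalization this excludes every efficiently described min–max formula with polynomially many parameters, unless $\mathrm{PSPACE}=\Sigma_2^p$. For the same penalization, and without any complexity assumption, we construct baselines with $O(T^2)$ paths for which every model attaining the price up to a certain inverse polynomial error has $2^{\Omega(T)}$ paths.

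**Keywords:** Robust option pricing; Wasserstein distance; martingale measures; computational complexity; games against nature.

**AMS classification:** 91G20, 91G60, 49Q22, 68Q17.

## 1 Introduction

This article asks how far the dimension reduction of Bartl, Drapeau and Tangpi [3] for robust option prices extends beyond one period. Suppose that a trader sells a call with strike $k$ on an asset with spot price $s$. She has a risk neutral model $\mu_0$, which gives the price $\mathrm{CALL}(k)$. Since she does not fully trust it, she examines every other risk neutral model $\mu$ and discounts it by $\varphi(d_c(\mu_0,\mu))$. Here $d_c$ is the optimal transport cost for $c(x,y)=|x-y|^2/2$ and $\varphi$ is a convex penalization. In one period, risk neutrality just means that $\mu$ has mean $s$, and [3] shows that the resulting price is

$$
\inf_{\alpha\in\mathbb R}\inf_{\lambda>0}\left(\mathrm{CALL}\Big(k-\frac{2\alpha+1}{2\lambda}\Big)+\frac{\alpha^2}{2\lambda}+\varphi^*(\lambda)\right). \tag{1}
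$$

Two real parameters replace the supremum over models.

If the asset trades at dates $1,\dots,T$, the risk neutral models form the set $\mathcal M_T(s)$ of laws on $\mathbb R^T$ of martingales started at $s$. The same reasoning leads to

$$
\mathcal{CALL}_T(k):=\sup_{\mu\in\mathcal M_T(s)}\left(\int (y_T-k)^+\,\mu(dy)-\varphi\big(d_c(\mu_0,\mu)\big)\right). \tag{2}
$$

This is still a concave maximization under linear constraints. When $\mu_0$ is a list of $N$ paths, one may hope for an analogue of (1) whose number of parameters is polynomial in $N$ and $T$, for instance with one hedge ratio for each node of the scenario tree.

Our main result, Theorem 2.1, states that computing (2) is PSPACE-complete for both $\varphi(x)=x$ and $\varphi=\infty1_{(\delta,\infty]}$. The distinction from NP-hardness matters here. An NP-hard price may still have a short dual formula whose $c$-transform is expensive to evaluate. PSPACE-hardness excludes even this, unless the polynomial hierarchy collapses; see Corollary 2.2. Theorem 2.5 adds an unconditional statement: nearly worst case models can require exponentially many paths.

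Dual formulas for Wasserstein robust expectations are due to Mohajerin Esfahani and Kuhn [15], Blanchet and Murthy [5], and Gao and Kleywegt [10]. The closest work on our problem is by Sauldubois and Touzi [18]. They advocate the ordinary Wasserstein distance between martingale models and determine the first order sensitivity for two dates. For adapted and causal distances, see Bartl and Wiesel [4] and Jiang [12].

NP-hardness is known in Wasserstein robust optimization for two-stage losses [11], several baselines [17] and regret [9], and also for Wasserstein barycenters [1]. Lam and Liu [14] prove #P-hardness of a robust call price under interval uncertainty on returns, and Braverman and Pasricha [7] prove PSPACE-hardness for nested compound options. In (2) the payoff has two linear pieces, there is one baseline, and its price is a sum of $N$ terms. We know of no earlier hardness result for this problem.

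Three ideas are borrowed. The reduction starts from games against nature [16], in the form with a gap that interactive proofs provide [19, 8]. Forcing discrete values by a convex objective is the usual device in hardness proofs for norm maximization [6]. Finally, an optimal coupling in our construction selects one point from each of many small sets, which is also the source of hardness in [1]. The main task is to make a martingale baseline and a single call enforce such a selection sequentially in time.

Section 2 states the results on robust prices. Section 3 presents the auxiliary problem behind them. The proofs are in Section 4, and the appendix states the theorem from complexity theory that we use.

## 2 Main results for several trading dates

We first fix the notation. The interest rate is zero and $|\cdot|$ is the Euclidean norm. For laws on $\mathbb R^T$, set

$$
d_c(\mu_0,\mu):=\inf\Big\{\tfrac12E|X-Y|^2: X\sim\mu_0,\ Y\sim\mu\Big\}.
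$$

A law belongs to $\mathcal M_T(s)$ if $(s,Y_1,\dots,Y_T)$ is a martingale in its own filtration. These constraints are linear in the law, so $\mathcal M_T(s)$ is convex. We write $\mathrm{val}(\mu)$ for the objective in (2). Only square integrable $\mu$ matter.

An *instance* consists of rational numbers $s$, $k$ and $\eta>0$, and a baseline $\mu_0\in\mathcal M_T(s)$ given as a list of $N$ rational paths with rational weights. For $\varphi=\infty1_{(\delta,\infty]}$ it also contains a rational $\delta>0$. The *pricing problem* is to output a number within $\eta$ of $\mathcal{CALL}_T(k)$. We call such a problem PSPACE-hard if every language in PSPACE can be decided in polynomial time with access to any procedure solving it.

### 2.1 The robust call

**Theorem 2.1.** *Let $\varphi(x)=x$ or $\varphi=\infty1_{(\delta,\infty]}$.*

1. *The pricing problem can be solved in polynomial space, with all data written in binary.*
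2. *It is PSPACE-hard, even if $s=0$, $k=2$, the baseline is supported in $[-1,5]^T$, and $1/\eta$ is an integer written in unary.*

*In particular, no algorithm runs in time polynomial in the input length and $1/\eta$ unless $\mathrm P=\mathrm{PSPACE}$.*

Problem (2) is translation invariant, so one may equally take $s=2$, $k=4$ and baseline prices in $[1,7]$.

The pricing formula of [3] minimizes, over finitely many parameters, the $\mu_0$-integral of a pointwise supremum. The next statement covers discretized formulas of this shape, whatever their parameters mean.

**Corollary 2.2.** *Let $\varphi(x)=x$. Suppose that there are a polynomial $p$ and a polynomial time computable rational valued function $\Phi$ such that*

$$
\left|\mathcal{CALL}_T(k)-\min_{u\in\{0,1\}^{p(|I|)}}\int\max_{y\in\{0,1\}^{p(|I|)}}\Phi(I,u,x,y)\,\mu_0(dx)\right|\le\eta
$$

*for every instance $I$ as in Theorem 2.1(2), where $|I|$ is its length. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

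The construction also determines the complexity of measuring how far a law is from being risk neutral.

**Corollary 2.3.** *Given a finitely supported rational law $\mu_0'$ on $\mathbb R^T$, computing $\inf_{\mu\in\mathcal M_T(0)}d_c(\mu_0',\mu)$ within $\eta$ is PSPACE-complete. Hardness holds for laws on $[-1,6]^T$ and unary $1/\eta$.*

**Remark 2.4.** The difficulty comes from the martingale constraint. If one only requires $\int y_t\,d\mu=s$ for every $t$, it is optimal to leave the first $T-1$ coordinates unchanged, and the value is (1) for the terminal marginal of $\mu_0$. Our lower bounds use anticipating couplings and an accuracy that decreases polynomially with the size of the instance. They make no claim about adapted distances or about a fixed accuracy.

### 2.2 The size of worst case models

Call $\mu\in\mathcal M_T(s)$ *$\eta$-optimal* if $\mathrm{val}(\mu)\ge\mathcal{CALL}_T(k)-\eta$.

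**Theorem 2.5.** *Let $\varphi(x)=x$.*

1. *If the finitely supported baseline lies in $[s-R,s+R]^T$ and $0<\eta<1$, there is an $\eta$-optimal model on an explicit set of at most $(11(1+R)T/\sqrt\eta)^T$ paths. For fixed $T$ and $R$, the pricing problem is therefore solvable in time polynomial in the input length and $1/\eta$.*
2. *There are a constant $c_1$ and, for arbitrarily large $T$, baselines in $\mathcal M_T(0)$ with $O(T^2)$ paths in $[-1,5]^T$ such that, for $k=2$, the support of every $T^{-c_1}$-optimal model has more than $2^{T/80}$ points.*

## 3 Results for martingale differences

A *difference sequence* is a square integrable vector $D=(D_1,\dots,D_n)$, adapted to some filtration $(\mathcal F_i)$, with $E[D_i\mid\mathcal F_{i-1}]=0$. For nonzero vectors $w^1,\dots,w^{m_0}\in\mathbb Z^n$, define

$$
F(d):=\sum_{i=1}^{m_0}|w^i\cdot d|,\qquad
\Gamma:=\sup\big\{EF(D): D\text{ a difference sequence},\ E|D|^2\le1\big\}.
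$$

Let $\Gamma_S$ be the same supremum over sequences taking at most $S$ values, with $\Gamma_\infty:=\Gamma$. The *size* of $F$ is $\|F\|:=n+\sum_i\|w^i\|_1$. Clearly $\Gamma\le\|F\|$, and by scaling

$$
\tfrac12\Gamma^2=\sup_D E\big[F(D)-\tfrac12|D|^2\big]. \tag{3}
$$

**Proposition 3.1.** *Given $F$ with coefficients in unary and a rational number $t$, it is PSPACE-hard under many-one reductions to distinguish $\Gamma^2\ge t+1$ from $\Gamma^2\le t$.*

The next result recovers $\Gamma$ from a robust call price.

**Proposition 3.2.** *Let $\varphi(x)=x$, $s=0$ and $k=2$. There is an absolute constant $c_0\in\mathbb N$ with the following property. Given $F$ and $K\in\mathbb N$, put*

$$
b:=\max(1,\lceil\log_2m_0\rceil),\qquad T:=K+n+b+3,\qquad C_0:=(\|F\|+K)^{c_0}.
$$

*For every rational $a\in(0,1/C_0]$ there are a rational number $P_0$ and a baseline $\mu_0\in\mathcal M_T(0)$ with at most $10m_0T$ paths in $[-1,5]^T$ such that*

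$$
\mathcal{CALL}_T(2)\ge P_0+\frac{a^{17}}2\Big(\frac{\Gamma^2}{T}-C_0a\Big), \tag{4}
$$

*and, for $S\in\mathbb N\cup\{\infty\}$ and every $\mu\in\mathcal M_T(0)$ with at most $S$ support points,*

$$
\mathrm{val}(\mu)\le P_0+\frac{a^{17}}2\Big(\frac{\Gamma_S^2}{K}+C_0a\Big). \tag{5}
$$

*There are also a rational number $h$ and a finitely supported law $\mu_0'$ on $[-1,6]^T$ for which (4) and (5) hold with the objective $\mathrm{val}(\mu)$ replaced by $h-d_c(\mu_0',\mu)$. All these objects can be computed in time polynomial in $\|F\|$, $K$ and the length of $a$.*

**Remark 3.3.** The mechanism is as follows. The call pays only after a rare upward jump at the last date. Some baseline paths, the *anchors*, never jump, while others, the *sources*, jump too often. The worst case model moves the excess jumps from the sources to the anchors, and every anchor can choose between two equally distant sources.

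The label of an anchor is revealed late, by fair coin tosses, so a nearby martingale can hardly anticipate it. Its early increments are therefore pulled towards the average, over all labels, of the chosen sources. The gain from this pull is governed by $\Gamma^2$.

## 4 Proofs

### 4.1 Proofs for Section 2

**Proof of Theorem 2.1.** We may assume $s=0$. In Steps 1–3, let $\varphi(x)=x$.

*Step 1: Optimizing over information.* Write $(Y_T-k)^+=\max_{\chi\in\{0,1\}}\chi(Y_T-k)$. Put $D_t=Y_t-Y_{t-1}$, $\omega_t=T-t+1$ and $L_t=\chi+\sum_{u\ge t}X_u$. For a martingale $Y$, orthogonality of the increments gives

$$
E\big[\chi(Y_T-k)-\tfrac12|X-Y|^2\big]
=-kE\chi-\tfrac12E|X|^2+\sum_{t=1}^T E\big[L_tD_t-\tfrac{\omega_t}2D_t^2\big]. \tag{6}
$$

Fix $\chi$ and a filtration $(\mathcal G_t)$ with $\mathcal G_0$ trivial. The best martingale has the increments

$$
D_t=\big(E[L_t\mid\mathcal G_t]-E[L_t\mid\mathcal G_{t-1}]\big)/\omega_t, \tag{7}
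$$

and the last sum in (6) becomes

$$
\sum_{t=1}^T\frac1{2\omega_t}E\Big[E[L_t\mid\mathcal G_t]^2-E[L_t\mid\mathcal G_{t-1}]^2\Big].
$$

The price is thus a supremum over $\chi$ and over filtrations. Finite filtrations suffice: approximate the natural filtration of $Y$ by finite partitions and use martingale convergence.

*Step 2: Polynomial space.* As in Bayesian persuasion [13], we describe information by the laws it induces on the state. The state $(X,\chi)$ takes at most $2N$ values. A finite filtration is a tree of depth $T$ whose nodes carry mass vectors $p\in\mathbb R_+^{2N}$. Each vector is the sum of those of its children, and the root has $X$-marginal $\mu_0$. Conversely, every such tree defines a finite filtered space.

Up to a constant, the objective is a sum over nodes of functions $\psi_t(p)$, where $t$ is the depth. Each $\psi_t$ is a combination of a linear function and functions $(p\cdot L_u)^2/\|p\|_1$. The latter are positively homogeneous, with partial derivatives bounded by $3\max L_u^2$.

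At a given node, rescale the subtrees of the children by nonnegative factors, keeping their total mass vector fixed. Maximizing over these factors is a bounded linear program with $2N$ equality constraints, so at most $2N$ factors need be nonzero. Working down from the root, we may assume that every node has at most $2N$ children.

Let $Q$ be a multiple of the denominators of the weights of $\mu_0$. Round the leaf vectors down to multiples of $1/Q$, and add the missing mass to one leaf to restore the $X$-marginal. The total $\ell^1$-change at each depth is at most $2(2N)^{T+1}/Q$. Hence some $Q$ with polynomially many digits makes the error at most $\eta$, even if all node values are also rounded to multiples of $1/Q$.

The optimum over these trees is given by the recursion

$$
V_T=\psi_T,\qquad V_t(p)=\psi_t(p)+\max_{p_1+\dots+p_{2N}=p}\ \sum_{i}V_{t+1}(p_i),
$$

followed by a maximization over the root vector. All vectors range over the grid. Depth first evaluation uses polynomial space.

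*Step 3: Hardness.* Take $(F,t)$ from Proposition 3.1. Apply Proposition 3.2 with $K=4\|F\|^2(n+b+3)$ and $a=1/(16C_0K)$, and put $\eta=a^{17}/(32K)$. Then $1/\eta$ is a polynomially bounded integer and $\Gamma^2(1-K/T)\le1/4$. By (4) and (5), every $\widehat P$ within $\eta$ of the price satisfies

$$
\Gamma^2-\tfrac38\le 2Ka^{-17}(\widehat P-P_0)\le\Gamma^2+\tfrac18. \tag{8}
$$

Comparing the middle term with $t+1/2$ decides the problem of Proposition 3.1.

*Step 4: Wasserstein balls.* Let $g(\delta)$ be the price for the ball $\{d_c\le\delta\}$, and let $\Pi(\lambda)$ be the price for $\varphi(x)=\lambda x$. The function $g$ is increasing and concave, with $g(\delta)\le g(0)+\sqrt{2\delta}$. Therefore

$$
\Pi(1)=\sup_{0\le\delta\le2}\big(g(\delta)-\delta\big),\qquad
g(\delta)=\inf_{0<\lambda\le\sqrt{2/\delta}}\big(\Pi(\lambda)+\lambda\delta\big)\quad(\delta>0).
$$

By monotonicity, restricting the supremum to $\{\eta,2\eta,\dots,2\}$ loses at most $\eta$. Hardness thus passes to balls, using polynomially many radii.

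Likewise, a grid of mesh $\eta/\delta$ suffices in the infimum, and it can be searched in polynomial space. Finally, $\lambda\Pi(\lambda)$ is the price for $\varphi(x)=x$ after the paths and the strike are multiplied by $\lambda$, so Step 2 applies. ∎

**Proof of Corollary 2.2.** The statement that the formula is at most a given threshold has the following form: there exists $u$ such that, for all families $(y_x)$ indexed by the $N$ baseline paths, a polynomial time inequality holds. This is a $\Sigma_2^p$ predicate. By (8), one such comparison decides any given PSPACE language or its complement, and PSPACE is closed under complements. ∎

**Proof of Corollary 2.3.** For the upper bound, repeat Steps 1 and 2 above with $\chi=0$. They do not use that $X$ is a martingale. For hardness, repeat Step 3 with the last part of Proposition 3.2. ∎

**Proof of Theorem 2.5.** (1) Let $s=0$. Choose $\chi$ and a filtration that are $\eta/2$-optimal in (6). The increments (7) satisfy $|D_t|\le2(1+R)$.

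Round each increment to one of the two neighbouring multiples of $\Delta=1/\lceil T/\sqrt\eta\rceil$, without bias and using independent randomness. The result is again a difference sequence, and (6) decreases by at most $\sum_t\omega_t\Delta^2/8\le\eta/8$. Each rounded increment takes at most $4(1+R)/\Delta+3\le11(1+R)T/\sqrt\eta$ values. Optimizing over couplings of $\mu_0$ with martingale laws on this grid is a linear program.

(2) Take $F(d)=\sum_{i=1}^n|d_i|$. Independent signs show that $\Gamma^2=n$. We claim that $\Gamma_S^2\le2\log_2S$.

Let $D$ take at most $S$ values, and use its natural filtration. Put $p_i=P(D_i>0\mid\mathcal F_{i-1})$. By Cauchy–Schwarz,

$$
EF(D)=2\sum_iE\big[D_i(1_{\{D_i>0\}}-p_i)\big]\le\big(E|D|^2\big)^{1/2}\Big(\sum_i4E[p_i(1-p_i)]\Big)^{1/2}.
$$

The binary entropy of $p$ is at least $2\min(p,1-p)\ge2p(1-p)$. By the chain rule, the last sum is at most twice the entropy of $D$. This proves the claim.

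Now apply Proposition 3.2 with $K=3(n+b+3)$ and $a=1/(240C_0)$. Then $K\le15n$ and $T=4K/3\le20n$, and the baseline has $O(T^2)$ paths. If $\mu$ has at most $2^{n/4}$ support points, (4) and (5) give

$$
\mathcal{CALL}_T(2)-\mathrm{val}(\mu)\ge\frac{a^{17}}2\Big(\frac{n}{4K}-2C_0a\Big)\ge\frac{a^{17}}{240}.
$$

The right hand side exceeds $T^{-c_1}$ for an absolute constant $c_1$. ∎

### 4.2 Proofs for Section 3

**Proof of Proposition 3.1.** Take a game from Theorem A.1 with $p$ variables and $M$ clauses.

*Step 1: Encoding.* Give the $j$th variable a block $d^j$ of coordinates, in the order of play.

- A random variable gets one coordinate and the set $\Sigma_j=\{\pm1\}$, where $+1$ means true.
- A chosen variable gets two coordinates and the set $\Sigma_j=\{\pm e_1,\pm e_2\}$, where $\pm e_1$ means true.

The player thus makes her choice by deciding at which of two dates to toss a coin. With $\Sigma=\prod_j\Sigma_j$,

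$$
\sum_j\|d^j\|_\infty-\tfrac12|d|^2=\tfrac p2-\tfrac12\operatorname{dist}(d,\Sigma)^2. \tag{9}
$$

For each clause, with variable set $I$, and each pattern $u\in\prod_{j\in I}\Sigma_j$ satisfying it, form the function

$$
\Big(\sum_{j\in I}u^j\cdot d^j-|I|+1\Big)^+.
$$

On $\Sigma$ this is the indicator of the pattern. The sum $R$ of these at most $64M$ functions is $128M$-Lipschitz, and on $\Sigma$ it counts the satisfied clauses. Put $L=128M+p$, $\kappa=1/(2L^2)$ and

$$
G:=\sup_DE\Big[\sum_j\|D^j\|_\infty+\kappa R(D)-\tfrac12|D|^2\Big].
$$

*Step 2: The gap.* If the game has value $1$, a winning strategy played with fair signs is a difference sequence with values in $\Sigma$. Hence $G\ge p/2+\kappa M$.

Suppose that the value is at most $1/2$. Given a difference sequence $D$, round each block to a nearest point $\widetilde D^j\in\Sigma_j$, and put $e^2=E|D-\widetilde D|^2$. Let $v_j\in[0,1]$ be the value of the game after the first $j$ variables have been set according to $\widetilde D$.

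For a chosen variable, $v_j\le v_{j-1}$. For a random variable, $v_j=v_{j-1}+H_j\widetilde D^j$, where $|H_j|\le1/2$ and $H_j$ depends only on the earlier blocks. Since $E[H_jD^j]=0$, we have $Ev_j\le Ev_{j-1}+e$. Thus $\widetilde D$ satisfies all clauses with probability at most $1/2+pe$, and

$$
ER(D)\le M-\tfrac12+Le.
$$

Since $\kappa Le-e^2/2\le\kappa^2L^2/2=\kappa/4$, identity (9) yields $G\le p/2+\kappa M-\kappa/4$.

*Step 3: Homogenization.* Use $\max(|x|,|y|)=(|x+y|+|x-y|)/2$, $x^+=(x+|x|)/2$ and $ED=0$ to write

$$
G=G_0+G',\qquad G'=\sup_DE\Big[\sum_i|w^i\cdot D+c_i|-\tfrac12|D|^2\Big].
$$

Here $G_0$ is an explicit rational number and the $w^i$ are nonzero. All coefficients are multiples of $1/(4L^2)$ bounded by $1$, and $\sum_i|c_i|\le64M\kappa\le1$.

Add an initial coordinate $d_0$ and set

$$
\widetilde F(d_0,d):=4L|d_0|+\sum_i\Big|w^i\cdot d+\frac{c_id_0}{4L}\Big|.
$$

By (3), its constant $\widetilde\Gamma$ satisfies

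$$
8L^2+G'\le\tfrac12\widetilde\Gamma^2\le8L^2+G'+\kappa/16.
$$

For the lower bound, let $D_0=\pm4L$ be an independent fair coin and multiply $D$ by its sign. For the upper bound, let $\sigma$ be the sign of $D_0$, with the convention $\operatorname{sign}(0)=1$, and let $x=\big||D_0|-4L\big|$. Then $\sigma D$ is a difference sequence, and

$$
\widetilde F(D_0,D)-\tfrac12D_0^2\le8L^2+\sum_i|w^i\cdot\sigma D+c_i|+\frac{x}{4L}-\frac{x^2}2.
$$

The last two terms sum to at most $1/(32L^2)=\kappa/16$.

The two cases of Step 2 therefore give explicit bounds on $\widetilde\Gamma^2$ that differ by at least $\kappa/4$. The function $F=16L^3\widetilde F$ has polynomially bounded integer coefficients, and the gap for $\Gamma^2$ is at least $1$. ∎

**Proof of Proposition 3.2.** Throughout, $C$ denotes quantities bounded by a fixed power of $\|F\|+K$. They may change from line to line and do not depend on $a$. Taking $c_0$ large makes $Ca$ as small as needed. Put

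$$
\tau=T-1,\qquad \varepsilon=a^2,\qquad\theta=\varepsilon^3,\qquad q=5\varepsilon,\qquad r=\frac{\varepsilon}{1-\varepsilon}.
$$

*Step 1: The baseline.* Let $m=2^b\le2m_0$. Multiply every $w^i$ by $m$, and split $mw^1$ into $m_0w^1$ and $m-m_0$ copies of $w^1$. This gives nonzero integer vectors $z^v$, indexed by $v\in\{\pm1\}^b$, with

$$
F(d)=\frac1m\sum_v|z^v\cdot d|.
$$

Define $f^v\in\mathbb Z^\tau$ by

$$
f^v\cdot y=\sum_{i=1}^nz_i^v(y_{i+2}-y_{i+1}).
$$

It is supported on the dates $2,\dots,n+2$ and is orthogonal to $\mathbf 1=(1,\dots,1)$. Let $B=1+\tau+\max_v|f^v|^2$.

The *anchor* $x^v\in\mathbb Z^\tau$ vanishes up to date $\tau-b=n+2+K$ and then has the increments $Bv_1,\dots,Bv_b$. Its two *sources* are

$$
x^{v,\pm}=x^v+\mathbf 1\pm f^v.
$$

Both have squared distance $\tau+|f^v|^2\le B-1$ from $x^v$. Let $\gamma$ be the average of $\tau+|f^v|^2$ over $v$. Distinct anchors are at least $2B$ apart, and the uniform law on the anchors is a martingale law.

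The coordinates of the sources are bounded by $R=(b+1)B$. Put $\Lambda=5\tau R$. For each source $x$, consider the following martingale started at $0$. Whenever $x$ moves, the martingale either follows it or jumps in the opposite direction to $\pm\Lambda$, where it stays. Each such jump has conditional probability at most $2R/(\Lambda-R)\le1/(2\tau)$, so the martingale follows $x$ to the end with probability at least $1/2$. Let $\nu$ be the average of these $2m$ martingale laws. Call the paths that end in $\pm\Lambda$ *remote*.

Let $W$ have the martingale law

$$
\pi=\frac am\sum_v\delta_{x^v}+(1-a)\nu.
$$

Write $A$ for the event that $W$ is an anchor, and $W=x^V$ on $A$. Then $W_1=0$ on $A$ and $|W_1|\ge1$ off $A$. Define

$$
q_x=\begin{cases}0,&x\text{ an anchor},\\ q,&x\text{ remote},\\ q+\dfrac{aq}{2m\,\pi(x)},&x\text{ a source}.\end{cases}
$$

Each source has $\pi(x)\ge(1-a)/(4m)$, so $q_x\le2q$. Let $\chi\in\{0,1\}$ satisfy $P(\chi=1\mid W)=q_W$. Then $E\chi=q$, and $\chi=0$ on $A$. The baseline $\mu_0$ is the law of the martingale

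$$
X_t=\theta W_t\quad(t\le\tau),\qquad X_T=\theta W_\tau+4\chi-(1-\chi)\frac{4q_W}{1-q_W}.
$$

It has at most $m+4mT\le10m_0T$ paths. We may assume $\theta\Lambda\le1/4$ and $q\le1/20$, so they lie in $[-1,5]^T$. Both $W$ and $\chi$ are functions of $X$.

*Step 2: From the price to a transport problem.* For $j\in\{0,1\}$,

$$
j(y-2)-qy-\tfrac12(y-x)^2=h_j(x)-\tfrac12(y-x-j+q)^2,
$$

where $h_j(x)=(j-q)x-2j+(j-q)^2/2$. Since $h_1(x)-h_0(x)=x-3/2-q$, we have $h_\chi(X_T)\ge h_{1-\chi}(X_T)+1$.

Put $X_T'=X_T+\chi-q$. Maximizing over $j$ and using $(u\pm1)^2\ge u^2/2-1$, we obtain

$$
(Y_T-2)^+-qY_T-\tfrac12(Y_T-X_T)^2=h_\chi(X_T)-\ell,
$$

where

$$
\tfrac14(Y_T-X_T')^2\le\ell\le\tfrac12(Y_T-X_T')^2. \tag{10}
$$

Let $h=Eh_\chi(X_T)$. Consider any coupling of $X$ with $Y\sim\mu\in\mathcal M_T(0)$, and put $Z=(Y_1,\dots,Y_\tau)/\theta$. Since $EY_T=0$,

$$
E\big[(Y_T-2)^+-\tfrac12|X-Y|^2\big]=h-\frac{\theta^2}2\mathcal C,\qquad
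\mathcal C:=E|W-Z|^2+\frac2{\theta^2}E\ell.
$$

We will show that

$$
\inf\mathcal C\le ar\gamma-a\varepsilon^2\Big(\tau+\frac{\Gamma^2}T\Big)+Ca^2\varepsilon^2, \tag{11}
$$

and that, whenever $\mu$ has at most $S$ support points,

$$
\mathcal C\ge ar\gamma-a\varepsilon^2\Big(\tau+\frac{\Gamma_S^2}K\Big)-C\varepsilon^3. \tag{12}
$$

Since $\theta^2a\varepsilon^2=a^{17}$ and $\varepsilon=a^2$, these give (4) and (5) with

$$
P_0=h-\tfrac12\theta^2\big(ar\gamma-a\varepsilon^2\tau\big).
$$

The proof uses nothing about $\ell$ except (10). Taking $\ell=(Y_T-X_T')^2/2$ therefore gives the assertion about $\mu_0'$, the law of $(X_1,\dots,X_\tau,X_T')$.

We record two identities. First,

$$
X_T'=\theta W_\tau+(5-q)\big(\chi-(1-\chi)r_W\big),\qquad
r_x:=\frac{4q_x/(1-q_x)+q}{5-q}. \tag{13}
$$

Here $0\le r_x\le C\varepsilon$, and $r_x=r$ for anchors. Second,

$$
\pi(x)\big(q_x-(1-q_x)r_x\big)=\frac{\pi(x)(q_x-q)}{5-q}
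=\begin{cases}ar/(2m),&x\text{ a source},\\0,&x\text{ remote}.\end{cases} \tag{14}
$$

*Step 3: Proof of (11).* Let $D$ be a difference sequence with $E|D|^2\le1$. After multiplication by an independent sign, its law is symmetric. We build a coupling as a mixture of two parts, and date $1$ reveals which part occurs.

The first part has mass $a'=a/(1-\varepsilon)$. On it, let $D$, $V$ and $\chi$ be independent, with $V$ uniform on $\{\pm1\}^b$ and $P(\chi=1)=\varepsilon$. Let $\sigma$ be the sign of $z^V\cdot D$, with ties broken by a fair coin. By symmetry, $(V,\sigma)$ is uniform. Set

$$
W=\begin{cases}x^V,&\chi=0,\\x^{V,\sigma},&\chi=1,\end{cases}
\qquad Z=x^V+\varepsilon\mathbf 1+\zeta,\qquad
\zeta_t=\frac{\varepsilon\Gamma}T\sum_{i\le\min(n,t-2)}D_i.
$$

The filtration reveals $D_i$ at date $i+2$ and $V_j$ at date $\tau-b+j$. Then $Z$ is a martingale from date $1$ on, with $Z_1=\varepsilon$. This part uses all the anchor mass, and the mass $a'\varepsilon/(2m)=ar/(2m)$ from each event $\{W=x^{v,\pm},\chi=1\}$.

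The second part carries the rest of the law of $(W,\chi)$, which is nonnegative by (14). Its unnormalized $W$-marginal has a density in $[1-Ca\varepsilon,1]$ with respect to $(1-a)\nu$. As $\nu$ is a martingale law, the drifts

$$
\beta_t=E[W_t-W_{t-1}\mid W_1,\dots,W_{t-1}],
$$

computed on this part, are bounded by $Ca\varepsilon$. Use the filtration of $W$ here, and set

$$
Z_t=W_t-\sum_{u\le t}\beta_u-\frac{a'\varepsilon}{1-a'}.
$$

Then $|Z-W|\le Ca\varepsilon$ on this part. On the mixture, $Z$ is a martingale started at $0$.

Let $\mathcal H$ be the information at date $\tau$. Put $Y_t=\theta Z_t$ for $t\le\tau$, and

$$
Y_T=\theta Z_\tau+X_T'-E[X_T'\mid\mathcal H].
$$

Then $Y$ is a martingale. On both parts $E[\chi-(1-\chi)r_W\mid\mathcal H]=0$: on the first because $\varepsilon=(1-\varepsilon)r$, and on the second by (14). So (13) gives

$$
(Y_T-X_T')/\theta=Z_\tau-E[W_\tau\mid\mathcal H].
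$$

This equals $\zeta_\tau$ on the first part and is bounded by $Ca\varepsilon$ on the second.

By (10), the second part contributes at most $Ca^2\varepsilon^2$ to $\mathcal C$. Averaging over $\chi$, the first part contributes at most

$$
a'E\Big[\varepsilon\gamma-\varepsilon^2\tau+|\zeta|^2+\zeta_\tau^2-2\varepsilon\sigma f^V\cdot\zeta\Big]
\le a'\Big(\varepsilon\gamma-\varepsilon^2\tau+\frac{\varepsilon^2}{T}\big(\Gamma^2-2\Gamma\,EF(D)\big)\Big).
$$

Let $EF(D)$ tend to $\Gamma$. Since $a'\varepsilon=ar$ and $a'\ge a$, we obtain (11).

*Step 4: Localization.* We turn to (12). Fix any coupling, and let $(\mathcal G_t)$ be the natural filtration of $Y$. We may assume $\mathcal C\le ar\gamma$, as otherwise there is nothing to prove. In particular $E|Z|^2\le C$, and (10) gives $\|Y_T-X_T'\|_{L^2}\le C\theta$.

Condition (13) on $\mathcal G_\tau$ and use $E[Y_T\mid\mathcal G_\tau]=\theta Z_\tau$ to get

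$$
\big\|E[\chi-(1-\chi)r_W\mid\mathcal G_\tau]\big\|_{L^2}\le C\theta.
$$

Consequently, for Borel functions with $|\psi(y)|\le C(1+|y|)$,

$$
\big|E[\chi\psi(Z)]-E[(1-\chi)r_W\psi(Z)]\big|\le C\varepsilon^3. \tag{15}
$$

Let $H(y)$ be the squared distance from $y$ to the set of sources and remote paths, capped at $B^2$. If $|y-x^v|\le1$, the two sources of $x^v$ are within distance $B$ of $y$, while all other sources and all remote paths are at distance at least $B$. Hence $H(y)=\min_\pm|y-x^{v,\pm}|^2$ for such $y$.

Put $\xi=Z-W$. On $A$ it follows that

$$
H(Z)\ge\tau+|f^V|^2-2\big(\mathbf 1\cdot\xi+|f^V\cdot\xi|\big)-C|\xi|^2.
$$

For $|\xi|\le1$ this comes from expanding the square. For $|\xi|>1$ the right hand side is negative when $C$ is large.

On $\{\chi=1\}$ we have $|\xi|^2\ge H(Z)$. Applying (15) to $H\ge0$ gives

$$
\mathcal C\ge E[(1-\chi)|\xi|^2]+rE[1_AH(Z)]-C\varepsilon^3.
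$$

With $e^2:=E[(1-\chi)|\xi|^2]$, we conclude that

$$
\mathcal C\ge ar\gamma+(1-C\varepsilon)e^2-2rE\big[1_A(\mathbf 1\cdot\xi+|f^V\cdot\xi|)\big]-C\varepsilon^3. \tag{16}
$$

Since $\mathcal C\le ar\gamma$, we get $e^2/2\le C\varepsilon e+C\varepsilon^3$, and so

$$
E[(1-\chi)|\xi|^2]\le C\varepsilon^2. \tag{17}
$$

Now put $\zeta=\xi-\varepsilon\mathbf 1$ and $D_i=Z_{i+2}-Z_{i+1}$ for $1\le i\le n$. On $A$ we have $f^V\cdot\xi=z^V\cdot D$. Using (17) and $|r-\varepsilon|\le2\varepsilon^2$, complete the square in (16):

$$
\mathcal C\ge ar\gamma-a\varepsilon^2\tau+E[1_A|\zeta|^2]-2\varepsilon E\big[1_A|z^V\cdot D|\big]-C\varepsilon^3. \tag{18}
$$

*Step 5: Averaging over the label.* The event $A$ and the label $V$ depend on $X$. We replace them by objects adapted to $Y$. Let

$$
A'=\{|Z_1|<1/2\}\in\mathcal G_1,\qquad\rho=\min_v|Z-x^v|.
$$

On $A$ we have $\rho\le|\xi|$. On $(A\triangle A')\cap\{\chi=0\}$ we have $|\xi_1|\ge1/2$, and thus $1+\rho\le C|\xi|^2$. By (17), $E[(1-\chi)1_{A'}\rho]\le C\varepsilon$. Then (15) gives $E[\chi1_{A'}\rho]\le C\varepsilon^2$. Together with $E\chi=5\varepsilon$, these bounds yield

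$$
P(A'\setminus A)\le C\varepsilon,\qquad E[\rho1_{A\triangle A'}]\le C\varepsilon^2,\qquad E[1_{A'}\min(\rho,\rho^2)]\le C\varepsilon^2. \tag{19}
$$

For $1\le j\le b$, let $\Delta_j=Z_{\tau-b+j}-Z_{\tau-b+j-1}$ and $V_j'=\operatorname{sign}\Delta_j$. Then

$$
|D|\le2\rho,\qquad|\Delta_j-BV_j'|\le2\rho.
$$

On $A\cap\{V'\ne V\}$ we have $|\xi|\ge B/2\ge1$. Thus (17) and (19) give

$$
E\big[1_A|z^V\cdot D|\big]\le E\big[1_{A'}1_{\{|D|\le1\}}|z^{V'}\cdot D|\big]+C\varepsilon^2.
$$

Let $F_j$ be the average of $|z^v\cdot D|$ over those $v$ whose first $j$ coordinates agree with $V'$. Then $F_b=|z^{V'}\cdot D|$ and $F_0=F(D)$. Moreover

$$
1_{A'}1_{\{|D|\le1\}}(F_j-F_{j-1})=\Psi_jV_j',
$$

where $\Psi_j$ is $\mathcal G_{\tau-b+j-1}$-measurable and $|\Psi_j|\le C1_{A'}\min(1,\rho)$. The martingale property gives $E[\Psi_j\Delta_j]=0$. Hence, by (19),

$$
\big|E[\Psi_jV_j']\big|=\big|E[\Psi_j(V_j'-\Delta_j/B)]\big|\le C\varepsilon^2.
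$$

Summing over $j$ yields

$$
E\big[1_A|z^V\cdot D|\big]\le E[1_{A'}F(D)]+C\varepsilon^2. \tag{20}
$$

*Step 6: Proof of (12).* The vector $G=m^{-1}\sum_v\operatorname{sign}(z^v\cdot D)z^v$ satisfies $|G|\le C$, $G\cdot D=F(D)$ and $G\cdot d\le F(d)$ for all $d\in\mathbb R^n$. Put

$$
\widehat D_i=1_{A'}\big(E[G_i\mid\mathcal G_{i+2}]-E[G_i\mid\mathcal G_{i+1}]\big),\qquad M=\sum_{i=1}^n\widehat D_i.
$$

Then $|M|\le C$, and $M$ vanishes off $A'$. If $P(A')>0$, then under $P(\,\cdot\mid A')$ the vector $\widehat D$ is a difference sequence. It is a function of $Y$, so it takes at most $S$ values. Therefore

$$
E|\widehat D|^2=E[G\cdot\widehat D]\le EF(\widehat D)\le\Gamma_S\sqrt{P(A')\,E|\widehat D|^2}.
$$

By orthogonality and (19),

$$
EM^2=E|\widehat D|^2\le\Gamma_S^2(a+C\varepsilon).
$$

This bound is trivial if $P(A')=0$.

Let $t$ be one of the $K$ dates $n+3,\dots,n+2+K$. Since $Z$ is a martingale and $EM=0$,

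$$
E[1_{A'}F(D)]=\sum_iE[\widehat D_iD_i]=E[M(Z_t-\varepsilon)].
$$

All anchors vanish at date $t$. Hence $Z_t-\varepsilon=\zeta_t$ on $A$, and $|Z_t-\varepsilon|\le\rho+\varepsilon$ everywhere. By (19),

$$
2\varepsilon E[1_{A'}F(D)]\le2\varepsilon E[1_AM\zeta_t]+C\varepsilon^3
\le K\,E[1_A\zeta_t^2]+\frac{\varepsilon^2}KEM^2+C\varepsilon^3.
$$

Average over the $K$ dates and use (20):

$$
2\varepsilon E\big[1_A|z^V\cdot D|\big]\le E[1_A|\zeta|^2]+\frac{a\varepsilon^2\Gamma_S^2}K+C\varepsilon^3.
$$

Substituting this into (18) gives (12). ∎

## A Appendix

A *game* consists of a Boolean formula in conjunctive normal form with at most three literals per clause, whose variables are ordered and marked as *chosen* or *random*. The variables are set in order. A chosen variable is set by a player who sees all earlier values, and a random variable is set by a fair coin. The *value* is the largest probability with which the player can satisfy the formula.

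The following is a standard consequence of Shamir's theorem; see also [8].

**Theorem A.1.** *It is PSPACE-hard under many-one reductions to distinguish games of value $1$ from games of value at most $1/2$.*

**Proof.** By [19], see also [2, Chapter 8], every language in PSPACE has a polynomial time public coin interactive proof with perfect completeness and soundness error at most $1/2$. Let the prover's bits be chosen variables and the verifier's coins be random variables, in the order of the protocol.

The verifier's decision is a polynomial size circuit of fan-in two in these variables. Append one chosen variable for each gate. Add clauses stating that every gate is evaluated correctly and that the output is true. The value of this game is the maximal acceptance probability of the protocol. ∎
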